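\documentclass[review,authoryear]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\pf}{\medskip\noindent\emph{\textbf{Proof:}} }

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\begin{document}

\begin{frontmatter}

\title{Stationarity of Kumaraswamy autoregressive moving average models: a threshold for generic causal coefficients and undecidability under the logit link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study when a Kumaraswamy autoregressive moving average (KARMA) model has a stationary solution. We consider models of any order, without covariates or common roots. For the logit, probit and log-log links and a causal autoregressive part, we identify a Lyapunov exponent $\Lambda$ that acts as a threshold. The model is geometrically ergodic if $\Lambda<0$ and, outside an explicit null set of coefficients, has no stationary solution if $\Lambda>0$. Causality and invertibility do not ensure stationarity, even for the logit KARMA$(1,1)$ model. We then prove that, for these three links, no algorithm can decide whether a causal and invertible model with rational coefficients has a stationary solution. This remains true for one fixed (large) order and one fixed moving average polynomial, with $|\Lambda|$ bounded away from zero. In contrast, under the complementary log-log link and without autoregressive unit roots, stationarity is equivalent to causality.
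\end{abstract}

\begin{keyword}
ARMA \sep Double bounded data \sep Kumaraswamy distribution \sep Lyapunov exponent \sep Stationarity \sep Undecidability
\end{keyword}

\end{frontmatter}

\section{Introduction}

The distribution of \citet{Kum} is a standard description of hydrological quantities confined to an interval $(a,b)$. We rescale the interval to $(0,1)$ and use the parameterization of \citet{Mitnik}. A variable $Y$ then has the distribution $K(\mu,\varphi)$, with median $\mu\in(0,1)$ and shape $\varphi>0$, if
\begin{align}\label{e:kum}
\Pr(Y>y)=2^{-H(y)/H(\mu)},\qquad H(y)=-\log(1-y^\varphi),\qquad 0<y<1.
\end{align}
The KARMA model of \citet{Bayer} lets a link function of the conditional median follow an ARMA recursion. It builds on the generalized ARMA models of \citet{Benjamin} and the beta ARMA model of \citet{Rocha}.

Long-run averages, return periods and the usual large sample theory all presuppose a stationary ergodic process. For a Gaussian ARMA model this is checked by locating the roots of a polynomial. \citet{Bayer} give no corresponding condition, and \citet[Section 2.3]{Pumi} describe the question as open for KARMA models outside trivial cases. Recent relatives of the model still assume the stability or regularity that they need \citep{Saulo,Zuniga}.

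Sufficient conditions are known for neighboring models; see \citet{Woodard}, \citet{Douc} and \citet{Sim}. \citet{Zheng} obtain conditions after changing the model so that its errors are martingale differences. For series on the unit interval, \citet{Franchi} single out feedback through an unbounded function, such as the logit, as a remaining challenge. In volatility models, stationarity is governed by a Lyapunov exponent \citep{Nelson,BP}. The work closest to our first result is that of \citet{Cline} on threshold AR-ARCH models. We borrow from it the use of a homogeneous recursion and of its chain of directions.

On the other hand, some stability questions have no algorithmic answer. Examples are Lyapunov exponents of matrix products \citep{TB}, constrained random walks \citep{Gamarnik}, the Skorokhod problem \citep{GK} and, closest to our second result, stationarity of signed ReLU Hawkes processes \citep{BK}. In the last three works, a deterministic multivariate system or fluid limit carries out a computation. A KARMA series is univariate, and under the logit link its noise does not become negligible at large scales.

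Our goal in this work is to find out what decides the stationarity of a KARMA model and whether it can be checked. We consider models without covariates or common roots. For the logit, probit and log-log links, which are the three named by \citet{Bayer}, we prove two results. First, for causal models of any order, an exponent $\Lambda$ separates geometric ergodicity ($\Lambda<0$) from the absence of a stationary solution ($\Lambda>0$). The latter half uses a condition that holds for almost all coefficients. Second, stationarity is undecidable, even among causal and invertible models of one fixed order. Thus no effective counterpart of the root condition can cover all orders. We also show that the complementary log-log link restores the root condition when there are no unit roots.

Section \ref{s:model} describes the model and its Markov representation. Section \ref{s:stat} presents the threshold and a class of models for which it is explicit. Section \ref{s:und} presents the undecidability theorem. First order models and the choice of link are treated in Section \ref{s:app}, and Section \ref{s:concl} concludes. The lemmas and proofs are collected in the Appendix.

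\section{The model}\label{s:model}

Let $g:(0,1)\to\R$ be the logit, the probit, the log-log link $-\log(-\log y)$ or the complementary log-log link $\log(-\log(1-y))$. Write $X_t=g(Y_t)$, $\eta_t=g(\mu_t)$ and $r_t=X_t-\eta_t$, and let $\F_t=\sigma\{Y_i,\mu_i:i\le t\}$. The KARMA$(p,q)$ model without covariates is
\begin{align}\label{e:model}
Y_t\mid\F_{t-1}\sim K(\mu_t,\varphi),\qquad
\eta_t=\alpha+\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\theta_jr_{t-j}.
\end{align}
A \emph{stationary solution} is a strictly stationary process $\{(Y_t,\mu_t)\}_{t\in\mathbb Z}$ satisfying \eqref{e:model}. Uniqueness means uniqueness in law. Put
\[
\Phi(z)=1-\sum_{i=1}^p\phi_iz^i,\qquad \Theta(z)=1+\sum_{j=1}^q\theta_jz^j,\qquad
\psi(z)=\frac{\Theta(z)}{\Phi(z)}=\sum_{j\ge0}\psi_jz^j.
\]
Throughout, $p$ and $q$ are the exact degrees, $m=\max(p,q)\ge1$, the two polynomials have no common root, and $\Phi$ has no root of modulus one. The model is \emph{causal} if $\Phi$ has no root in the closed unit disc, and \emph{invertible} if $\Theta$ has none. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$, and we identify sequences with their generating series. The letter $C$ denotes finite constants that may change from line to line.

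By \eqref{e:kum}, $W_t=H(Y_t)/H(\mu_t)$ is independent of $\F_{t-1}$ and exponential with median one. Define
\[
V_t=W_t\ \ \text{(logit, log-log)},\qquad V_t=\sqrt{W_t}\ \ \text{(probit)},\qquad V_t=1\ \ \text{(complementary log-log)},
\]
and let $V$ denote a generic copy. Lemma 1 shows that
\begin{align}\label{e:noise}
r_t=(V_t-1)\eta_t^++\varepsilon_t,\qquad |\varepsilon_t|\le\zeta_t:=C(1+W_t+|\log W_t|).
\end{align}
For the first three links, the noise is therefore additive near the lower bound and multiplicative near the upper bound. The multiplier has median one, but its mean $\bar v=\E(V)$ is $1/\log2$ or $\sqrt{\pi/(4\log2)}$. In both cases $\bar v>1$.

Set the coefficients beyond the degrees equal to zero. Let $A$ be the $m\times m$ companion matrix with first row $(\phi_1,\dots,\phi_m)$ and ones below the diagonal. Let $e=(1,0,\dots,0)^\top$ and $c=(\phi_1+\theta_1,\dots,\phi_m+\theta_m)^\top$. By Lemma 2, stationary solutions correspond to invariant laws of the Markov chain
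\begin{align}\label{e:chain}
s_{t+1}=As_t+e\,r_t,\qquad \eta_t=\bar x+c^\top s_t,\qquad \bar x=\alpha/\Phi(1).
\end{align}
Here $c^\top A^{j-1}e=\psi_j$ for $j\ge1$. We call the model \emph{geometrically ergodic} if this chain has an invariant law to which it converges geometrically in total variation from every initial state. We call it \emph{explosive} if, from every initial state, $\liminf t^{-1}\log|s_t|>0$ with positive probability.

\section{Stationarity conditions}\label{s:stat}

\subsection{The threshold}

Dropping $\bar x$ and $\varepsilon_t$ from \eqref{e:noise} and \eqref{e:chain} leaves the positively homogeneous recursion
\begin{align}\label{e:hom}
u_{t+1}=F_{V_t}(u_t),\qquad F_v(u)=Au+(v-1)(c^\top u)^+e.
\end{align}
We write $\bar\eta_t=c^\top u_t$. The numbers $L_n=\sup_{|u_0|=1}\E(\log|u_n|)$ are subadditive, so we may define
\[
\Lambda=\lim_{n\to\infty}\frac{L_n}{n}=\inf_{n\ge1}\frac{L_n}{n}\in[-\infty,\infty).
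\]
This exponent does not depend on the norm, on $\alpha$ or on $\varphi$. We shall use the following condition:
\begin{align}\label{e:nd}
\psi_j\ne0\ \text{ for all large } j,\qquad\text{or}\qquad p=0\ \text{ and }\ \theta_1\cdots\theta_q\ne0.
\end{align}
For every order, \eqref{e:nd} holds for Lebesgue almost all coefficients, since for $p\ge1$ each $\psi_j$ is a nonzero polynomial in them.

\begin{thm}\label{t:crit}
Consider a causal KARMA$(p,q)$ model \eqref{e:model} with any of the four links.
\begin{itemize}
\item[(a)] If $\Lambda<0$, the model is geometrically ergodic and has a unique stationary solution.
\item[(b)] If $\Lambda>0$ and \eqref{e:nd} holds, the model is explosive and has no stationary solution.
\end{itemize}
\end{thm}

The proof is in \ref{a:crit}. The difficulty lies in (b), because the maps $F_v$ are nonlinear and can amplify the neglected terms. We couple the innovations of \eqref{e:chain} and \eqref{e:hom}, instead of their multipliers. Most of the time the discrepancy is then propagated by the stable matrix $A$.

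\subsection{Models with a dominant positive root}

There is a unique factorization into formal power series
\begin{align}\label{e:fact}
\frac{\Theta(z)}{\Phi(z)}=\frac{1-N(z)}{1-Z(z)},\qquad Z(z)=\sum_{j\ge1}Z_jz^j,\quad N(z)=\sum_{j\ge1}N_jz^j,\quad Z_j,N_j\ge0,\quad Z_jN_j=0.
\end{align}
Indeed, comparing coefficients shows that $Z_n$ and $N_n$ must be the positive and negative parts of $\psi_n-\sum_{j=1}^{n-1}Z_j\psi_{n-j}$. The case $N=0$ is the nonnegativity condition known from GARCH models \citep{NC}.

\begin{thm}\label{t:escape}
Let $g$ be the logit, probit or log-log link. Suppose that $\Phi$ has a simple positive root $1/\rho$ and that all its other roots have larger modulus. If
\begin{align}\label{e:escape}
\Theta(1/\rho)\Big(1-\sum_{j=1}^nZ_j\rho^{-j}\Big)<0\qquad\text{for some } n\ge0,
\end{align}
then $\Lambda=\log\rho$.
\end{thm}

The proof is in \ref{a:escape}. For instance, \eqref{e:escape} holds with $n=0$ or $n=1$ whenever $\phi_1+\theta_1>\rho$. The condition provides a finite string of shocks that sends \eqref{e:hom} into a region where the multiplicative noise is switched off for good. The string may be very improbable, but this does not affect $\Lambda$.

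\section{Undecidability}\label{s:und}

If $\Lambda<0$, then $L_n<0$ for some finite $n$. One might hope for a procedure that also recognizes the opposite case. The next theorem rules this out.

\begin{thm}\label{t:und}
There exist a constant $c_0>0$, a recursively enumerable but undecidable set $\HH$ of positive integers, and an algorithm with the following property. For each $k\ge1$ it returns the rational coefficients $(\phi,\theta)$ of a causal and invertible model without common roots, whose orders are bounded independently of $k$. For the logit, probit or log-log link, every $\alpha\in\R$ and every $\varphi>0$:
\begin{itemize}
\item[(a)] if $k\in\HH$, then $\Lambda\le-c_0$, and the model is geometrically ergodic and has a unique stationary solution;
\item[(b)] if $k\notin\HH$, then $\Lambda\ge c_0$, and the model is explosive and has no stationary solution.
\end{itemize}
Moreover, for some fixed $p$, $q$ and $\theta$, no algorithm decides from $\phi$ which of these two cases holds.
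\end{thm}

The proof is in \ref{a:und}. It builds the run of a register machine into the series $N$, so that \eqref{e:escape} holds exactly when the machine halts. If the machine does not halt, \eqref{e:fact} yields a latent sequence that stays nonnegative for \emph{every} realization of the multipliers. This is why the noise cannot destroy the computation. The inequality $\bar v>1$, which comes from modeling the median, then produces exponential growth.

The gap in Theorem \ref{t:und} shows that the obstruction is not a matter of borderline cases. No algorithm approximates $\Lambda$ on all these models with error below $c_0$. No computable real function of the coefficients is negative on all geometrically ergodic models and positive on all explosive ones. Finally, the complement of $\HH$ is not recursively enumerable. Hence every sound, mechanically checkable method for certifying nonstationarity misses some explosive model.

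\section{Application to first order models and to the choice of link}\label{s:app}

Take $m=1$, $0<|\phi_1|<1$ and one of the first three links. Condition \eqref{e:nd} holds because $\psi_j=(\phi_1+\theta_1)\phi_1^{j-1}$. At each step, $\bar\eta_t$ is multiplied by $\phi_1$ if it is negative, and by a copy of $M=(\phi_1+\theta_1)V-\theta_1$ if it is positive. Its sign is a two-state Markov chain. With $\varpi=\Pr(M<0)$, we obtain
\[
\Lambda=\begin{cases}
\log\phi_1, & \phi_1>0,\ \varpi>0,\\
\max\{\log\phi_1,\ \E(\log M)\}, & \phi_1>0,\ \varpi=0,\\
\big(\E(\log|M|)+\varpi\log|\phi_1|\big)/(1+\varpi), & \phi_1<0.
\end{cases}
\]
For the logit link with $\phi_1=0.99$ and $\theta_1=-0.9$, we have $M=0.9(1+0.1V)$. The inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives
\[
\Lambda\ge\log0.9+\frac{0.1}{\log2}-\frac{0.01}{(\log2)^2}>0.018.
\]
This causal and invertible model has no stationary solution, whatever its intercept and shape.

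The situation is different for the fourth link.

\begin{thm}\label{t:cll}
Let $g$ be the complementary log-log link. A model \eqref{e:model} without common roots or autoregressive unit roots has a stationary solution if and only if it is causal. In that case it is geometrically ergodic.
\end{thm}

The proof is in \ref{a:cll}.

\section{Conclusions}\label{s:concl}

In this work we studied the stationarity of KARMA models without covariates. For almost all causal coefficients, the question is settled by the sign of a Lyapunov exponent whenever that exponent is nonzero. For the logit, probit and log-log links, no algorithm determines this sign in general. The orders used in the undecidability proof are very large, and low orders can still be tractable, as the first order formula shows. A user who wants stationarity to follow from the usual root condition can choose the complementary log-log link. We have not treated covariates or, for the first three links, noncausal models, the case $\Lambda=0$, and positive exponents when \eqref{e:nd} fails.

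\section*{Appendix}

We first establish six lemmas and then prove the theorems.

\appendix

\section{Lemma 1}

For each of the four links, \eqref{e:noise} holds with a constant depending only on $g$ and $\varphi$.

\pf The function $G=H\circ g^{-1}$ is increasing and $G(X_t)=W_tG(\eta_t)$. Since $-\log(1-x)\le x/(1-x)$, we have $(\log H)'(y)\ge\varphi/y$. Each $g^{-1}$ is log-concave, so for $x\le0$
\[
(\log G)'(x)\ge\varphi(\log g^{-1})'(x)\ge\varphi(\log g^{-1})'(0)>0.
\]
By monotonicity,
\[
|X_t^--\eta_t^-|\le C|\log G(-X_t^-)-\log G(-\eta_t^-)|\le C|\log W_t|.
\]

Next, $H(y)=-\log(1-y)+O(1)$ on $(0,1)$. For the logit and log-log links this gives $G(x)=x^++O(1)$ on $\R$. For the probit link, Mills' ratio gives $\sqrt{2G(x)}=x^++O(1)$. In these three cases $X_t^+=V_t\eta_t^++O(1+V_t)$. For the complementary log-log link, $G(x)=e^x+O(1)$, so $\log G(x)=x+O(1)$ for $x\ge0$. Hence $|X_t^+-\eta_t^+|\le|\log W_t|+C$. The result follows from $r_t=(X_t^+-\eta_t^+)-(X_t^--\eta_t^-)$.\hfill\qed

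\section{Lemma 2}

\begin{itemize}
\item[(i)] The stationary solutions are exactly the processes generated by stationary versions of \eqref{e:chain}.
\item[(ii)] The $m$-step kernel of \eqref{e:chain} has a positive, jointly continuous Lebesgue density.
\item[(iii)] If $\liminf t^{-1}\log|s_t|>0$ with positive probability under some initial law, then the model is explosive and has no stationary solution.
\end{itemize}

\pf Let $B$ be the lag operator. In \eqref{e:chain} we have $s_t=(v_{t-1},\dots,v_{t-m})^\top$, where
\begin{align}\label{e:v}
\Phi(B)v_t=r_t,\qquad \Theta(B)v_t=X_t-\bar x.
\end{align}
Thus $\Phi(B)(X_t-\bar x)=\Theta(B)r_t$, which is the recursion in \eqref{e:model}. Conversely, take a stationary solution and polynomials with $R_1\Phi+R_2\Theta=1$. Then $v_t=R_1(B)r_t+R_2(B)(X_t-\bar x)$ is stationary and $\F_t$-measurable, and it satisfies \eqref{e:v}. This proves (i).

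Given $s_0$, the map $(r_0,\dots,r_{m-1})\mapsto s_m$ is an affine bijection that preserves volume. The density of $r_t$ given $\eta_t$ is positive and jointly continuous. This proves (ii).

The event in (iii) is shift invariant, so its probability $h(s)$ from the state $s$ satisfies $h(s)=\E(h(s_m)\mid s_0=s)$. By (ii), if $h$ is positive somewhere, it is positive everywhere. An invariant law would then give positive probability to $|s_t|\to\infty$, contradicting tightness.\hfill\qed

\medskip
For an invertible model, $s_{t+1}=(A-ec^\top)s_t+e(X_t-\bar x)$, and $A-ec^\top$ has spectral radius below one. Iterating backwards shows that in a stationary solution $\mu_t$ is a function of past observations. Our filtration then agrees with that of \citet{Bayer} up to null sets.

\section{Lemma 3}

For every real $\Lambda'>\Lambda$ there are $\kappa\in(0,1]$ and $C$ such that $\E(|u_t|^\kappa)\le C\exp(\kappa\Lambda't)|u_0|^\kappa$ for all $t$ and $u_0$.

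\pf Choose $n$ with $L_n<n\Lambda'$ and put $R=\exp(-n\Lambda')|u_n|$. On the sphere $|u_0|=1$, the variable $R$ is continuous in $u_0$ and is bounded by the integrable variable $C\prod_{i<n}(1+V_i)$. As $\kappa\downarrow0$, the quotient $(\E(R^\kappa)-1)/\kappa$ decreases to $\E(\log R)<0$. So each point of the sphere has a neighborhood on which $\E(R^\kappa)<1$ for all small $\kappa$. By compactness, one $\kappa$ works on the whole sphere. Homogeneity and the Markov property give the bound at multiples of $n$. The inequality $|F_v(u)|\le C(1+v)|u|$ gives it at the remaining times.\hfill\qed

\section{Lemma 4}

There are rational numbers $\beta,\sigma\in(0,1)$ and constants $\epsilon_0,\Lambda_0>0$ with the following properties. Put $\pi^0_j=\beta\sigma^j$ for even $j$ and $\pi_j^0=0$ for odd $j$. Then
\begin{align}\label{e:sum}
\sum_{j\ge1}(\pi_j^0+\epsilon_0\sigma^j)<1.
\end{align}
Furthermore, for the logit, probit and log-log links, $\Lambda\ge\Lambda_0$ whenever
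\begin{align}\label{e:near}
|Z_j-\pi^0_j|+N_j\le\epsilon_0\sigma^j\qquad\text{for all } j\ge1.
\end{align}

\pf Let $\chi=\sqrt{1+\beta\bar v}$. As $\beta\downarrow0$,
\[
\E\big(\log(1+\beta V)\big)-\log\chi-\tfrac12\log(1+\beta)=\tfrac12(\bar v-1)\beta+O(\beta^2).
\]
Choose a rational $\beta$ making this positive for both laws of $V$. Then choose a rational $\sigma<(1+\beta)^{-1/2}$ so close to this bound that $\E\big(\log[\sigma(1+\beta V)/\chi]\big)>0$ for both laws. Since $\sum_{j\ge1}\pi_j^0=\beta\sigma^2/(1-\sigma^2)<1$, \eqref{e:sum} holds for small $\epsilon_0$. Set $\lambda=\sigma\chi-\bar v\epsilon_0$ and $a_*=\sigma\beta/\chi+\epsilon_0$. Then
\[
\lambda+a_*(V-\bar v)=\sigma(1+\beta V)/\chi+\epsilon_0(V-2\bar v).
\]
For small $\epsilon_0$, this variable is bounded away from zero, and its expected logarithm is at least some $\Lambda_0>0$ for both laws.

Let $\omega_j=\sigma^{j-1}$ for odd $j$ and $\omega_j=\chi\sigma^{j-1}$ for even $j$. Direct substitution gives $\omega_{j+1}+\bar v\pi_j^0=\sigma\chi\omega_j$ and $\pi_j^0\le(\sigma\beta/\chi)\omega_j$. As $\sigma^j\le\omega_j$, \eqref{e:near} implies
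\begin{align}\label{e:omega}
\omega_{j+1}+\bar vZ_j-(\bar v-1)N_j\ge\lambda\omega_j,\qquad Z_j\le a_*\omega_j.
\end{align}

Start \eqref{e:hom} at time one from $u_1=e$. Put $\bar r_0=1$ and $\bar r_t=(V_t-1)\bar\eta_t^+$ for $t\ge1$. Define the series $\xi=\bar r/(1-Z)$, $P=Z\xi$ and $Q=N\xi$. By \eqref{e:fact}, $\bar\eta=(\psi-1)\bar r=P-Q$. Hence $\xi_0=1$ and, for $t\ge1$,
\[
\xi_t=P_t+(V_t-1)(P_t-Q_t)^+\ge\min(P_t,Q_t).
\]
By induction, all $\xi_t$ are nonnegative. Since $\bar v>1$, we also have
\[
\xi_t\ge\bar vP_t-(\bar v-1)Q_t+(V_t-\bar v)\bar\eta_t^+.
\]
Let $U_t=\sum_{j=1}^t\omega_j\xi_{t-j}$, so that $U_1=1$. By \eqref{e:omega}, $\bar\eta_t^+\le P_t\le a_*U_t$ and
\[
U_{t+1}\ge\big(\lambda+a_t(V_t-\bar v)\big)U_t,\qquad a_t=\bar\eta_t^+/U_t\in[0,a_*].
\]
The variable $a_t$ is independent of $V_t$. The function $x\mapsto\E\big(\log[\lambda+x(V-\bar v)]\big)$ is concave with derivative zero at the origin, so it is nonincreasing on $[0,a_*]$. Therefore $\E(\log U_{t+1})\ge t\Lambda_0$.

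By \eqref{e:sum} and \eqref{e:near}, $Z(1)<1$, so $1/(1-Z)$ has summable coefficients. Thus
\[
U_{t+1}\le C\max_{i\le t}|\bar r_i|\le C\max_{1\le i\le t+1}|u_i|.
\]
For $\Lambda'>\max(\Lambda,0)$, Lemma 3 and Jensen's inequality give
\[
\E(\log U_{t+1})\le C+\kappa^{-1}\log\sum_{i=1}^{t+1}\E(|u_i|^\kappa)\le C+t\Lambda'.
\]
It follows that $\max(\Lambda,0)\ge\Lambda_0$, and so $\Lambda\ge\Lambda_0$.\hfill\qed

\section{Lemma 5}

There are a positive integer $M$, a divisor $M_0$ of $M$, and a map $T$ of the positive integers into themselves with the following properties. We have $T(k)>k$, and $T(k)/k$ depends only on $k$ modulo $M$. The set
\[
\HH=\{k\ge1:\ M_0 \text{ divides } T^i(k)\text{ for some } i\ge0\}
\]
is recursively enumerable and undecidable.

\pf This is the encoding of \citet{Conway}, with an extra factor to make $T$ exceed the identity. A register machine has finitely many registers holding nonnegative integers, and finitely many instructions. One instruction halts. Each of the others either increments a register and jumps, or tests a register, decrements it if it is positive, and jumps according to the test. There is a machine for which halting from a given configuration is undecidable \citep{Minsky}.

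Assign distinct odd primes $\mathsf q_i$ to its instructions and $\mathsf p_j$ to its registers. Let $M$ be their product and $M_0$ the prime of the halting instruction. Encode instruction $i$ and register contents $(n_j)$ by any integer $2^l\mathsf q_i\prod_j\mathsf p_j^{n_j}$.

Suppose that $k$ is divisible by exactly one $\mathsf q_i$, and that instruction $i$ acts on register $j$. Let $i'$ be the next instruction, where the register counts as positive if $\mathsf p_j\mid k$. Define $T(k)$ as $2^Mk$ times $\mathsf q_{i'}\mathsf p_j/\mathsf q_i$, $\mathsf q_{i'}/(\mathsf q_i\mathsf p_j)$ or $\mathsf q_{i'}/\mathsf q_i$, for an increment, a decrement or a test finding zero, respectively. For all other $k$, put $T(k)=2k$. Then $T(k)$ is an integer greater than $k$, and on encoded configurations $T$ performs one step of the machine.\hfill\qed

\section{Lemma 6}

Let $\beta\in(0,1)$ and $\gamma\in(0,\beta/8]$ be rational. Put $w_j=\beta-4\gamma^j$ for $j\in\mathbb Z$, and $w(z)=\sum_{j\ge1}w_jz^j$. There are a constant $C_1$ and a rational polynomial $D$, with no root in the open unit disc and with $Dw$ a polynomial, such that the following holds. From each $k\ge1$ one can compute a rational polynomial of degree less than $\deg D$ whose quotient $f(z)=\sum_{t\ge0}f_tz^t$ by $D$ has $|f_t|\le C_1$, and for which the sequence
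\begin{align}\label{e:rec}
n_t=\Big(\sum_{i=0}^{t-1}w_{t-i}n_i-f_t\Big)^+,\qquad t\ge0,
\end{align}
has sum $2$ if $k\notin\HH$ and infinite sum if $k\in\HH$.

\pf Note that $w_0\le-3$, $w_{-1}<0$, and $w_j\ge\beta/2$ for $j\ge1$. For $j\ge0$, put $\tau(j)=T(k+j)-k>j$. Let $h_j=1$ if $M_0\mid k+j$ and $h_j=0$ otherwise. Let $\mathcal O=\{0,\tau(0),\tau^2(0),\dots\}$. Then $k\in\HH$ if and only if $h_j=1$ for some $j\in\mathcal O$. We shall make \eqref{e:rec} produce two pulses, at times $2j$ and $2j+1$, for each $j\in\mathcal O$.

\emph{Definition of $f$.} Let $\epsilon\in(0,\gamma^2)$ be a small rational number. The constants in the $O$ terms below depend only on $\gamma$, so $\epsilon$ can be chosen independently of $k$. Put
\[
E_t(j)=\epsilon^j(w_{t-2j}+w_{t-2j-1})=2\beta\epsilon^j-4(1+\gamma^{-1})\gamma^{t-2j}\epsilon^j.
\]
Define $d_{2j}$ and $d_{2j+1}$ by
\begin{align*}
d_{2j}+d_{2j+1}&=2\big(\epsilon^j-\epsilon^{\tau(j)}\big),\\
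d_{2j}+\gamma^{-1}d_{2j+1}&=(1+\gamma^{-1})\big(\epsilon^j-\gamma^{2j-2\tau(j)}\epsilon^{\tau(j)}\big).
\end{align*}
Both numbers equal $\epsilon^j(1+O(\epsilon))$, so they are positive. For every $t$ they satisfy
\begin{align}\label{e:tel}
w_{t-2j}d_{2j}+w_{t-2j-1}d_{2j+1}=E_t(j)-E_t(\tau(j)).
\end{align}
Also, $E_t(l)=O(\epsilon^{j+1})$ when $l>j$ and $t\in\{2j,2j+1\}$. Set
\begin{align*}
f_{2j}&=E_{2j}(0)-E_{2j}(j)-d_{2j},\\
f_{2j+1}&=E_{2j+1}(0)-E_{2j+1}(j)+w_1d_{2j}-d_{2j+1}-h_j\epsilon^j.
\end{align*}
This sequence is bounded uniformly in $k$, and $f_t\to2\beta$.

\emph{Rationality.} On a progression $j=j_0+Mi$, $h_j$ is constant and $\tau(j)=\tau(j_0)+Ji$. Here $J=MT(k+j_0)/(k+j_0)$ is an integer from a finite set that does not depend on $k$. So for $0\le t_0<2M$, the term $f_{t_0+2Mi}$ is a linear combination, with computable rational coefficients, of the $i$th powers of
\[
1,\quad\gamma^{2M},\quad\epsilon^M,\quad\epsilon^J,\quad\gamma^{2M}(\epsilon/\gamma^2)^J.
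\]
These numbers lie in $(0,1]$. Let $D(z)=\prod_\varrho(1-\varrho z^{2M})$, where $\varrho$ runs over all their distinct possible values. Then $Df$ and $Dw$ are polynomials as required.

\emph{Solution of \eqref{e:rec}.} Suppose that for every $i<j$ the pair $(n_{2i},n_{2i+1})$ equals $(d_{2i},d_{2i+1})$ if $i\in\mathcal O$ and $(0,0)$ otherwise. Let $l$ be the first element of $\mathcal O$ with $l\ge j$. Telescoping \eqref{e:tel} gives
\[
\sum_{i<2j}w_{t-i}n_i=E_t(0)-E_t(l).
\]
If $l=j$, then \eqref{e:rec} gives $n_{2j}=d_{2j}$ and $n_{2j+1}=d_{2j+1}+h_j\epsilon^j$. If $l>j$, the argument of the positive part at time $2j$ is
\[
E_{2j}(j)-E_{2j}(l)+d_{2j}=\epsilon^j\big(w_0+w_{-1}+1+O(\epsilon)\big)<0.
\]
So $n_{2j}=0$, and the argument at time $2j+1$ is
\[
E_{2j+1}(j)-E_{2j+1}(l)-w_1d_{2j}+d_{2j+1}+h_j\epsilon^j=\epsilon^j\big(w_0+1+h_j+O(\epsilon)\big)<0.
\]
The induction therefore continues until it meets some $j\in\mathcal O$ with $h_j=1$.

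If $k\notin\HH$, this never happens, and $\sum_tn_t=2\sum_{j\in\mathcal O}(\epsilon^j-\epsilon^{\tau(j)})=2$. If $k\in\HH$, the first such $j$ gives
\[
S:=\sum_tn_t\ge2-2\epsilon^{\tau(j)}+\epsilon^j>2.
\]
If $S$ were finite, dominated convergence in \eqref{e:rec} would give $n_t\to\beta(S-2)>0$, a contradiction. Hence $S=\infty$.\hfill\qed

\section{Proof of Theorem \ref{t:crit}}\label{a:crit}

\noindent\emph{\textbf{Proof of (a):}} Drive \eqref{e:chain} and \eqref{e:hom} by the same $W_t$, with $u_0=s_0$. By \eqref{e:noise},
\[
|s_{t+1}-u_{t+1}|\le C(1+V_t)(1+|s_t-u_t|)+C\zeta_t.
\]
So for each $n$, $\E(|s_n-u_n|)$ is bounded uniformly in $s_0$. Apply Lemma 3 with $\Lambda'<0$. For a large multiple $n$ of $m$ we obtain
\[
\E(1+|s_n|^\kappa)\le\tfrac12(1+|s_0|^\kappa)+C.
\]
By Lemma 2(ii), the $n$-step chain is irreducible and aperiodic, and compact sets are small. For such a chain, this drift inequality implies a unique invariant law and geometric convergence in total variation from every state \citep[Theorem 15.0.1]{MT}. By uniqueness, that law is also invariant for the one-step kernel. The total variation distance to it is nonincreasing in time, so the convergence extends to all times. Lemma 2(i) completes the proof.

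\medskip
\noindent\emph{\textbf{Proof of (b):}} By causality, we can choose a norm with $|A|<1$ and $|e|=1$. For the complementary log-log link $F_V=A$ and $\Lambda<0$. So the link is one of the other three, and $V$ has a density.

\emph{Step 1: a stationary chain of directions.} We adapt a classical argument for random matrix products \citep{FK}. On the unit sphere, $\ell(u)=\E(\log|F_V(u)|)$ is bounded above, and it is upper semicontinuous by Fatou's lemma. For each $n$, choose a unit vector $u_0$ with $\E(\log|u_n|)\ge n\Lambda-1$. In particular $u_n\ne0$ almost surely. Let $\nu_n$ be the average of the laws of $\hat u_t=u_t/|u_t|$ for $0\le t<n$. Then $\int\ell\,d\nu_n\ge\Lambda-1/n$, so a weak limit point $\nu$ satisfies $\int\ell\,d\nu\ge\Lambda$.

For a continuous function $h$ on the sphere, put $\mathcal Qh(u)=\E\big(h(F_V(u)/|F_V(u)|)\big)$, where the integrand is zero if $F_V(u)=0$. The function $\mathcal Qh$ is continuous wherever $\ell>-\infty$, hence $\nu$-almost everywhere. Since $\int(\mathcal Qh-h)\,d\nu_n=O(1/n)$, the law $\nu$ is invariant for the directions. Passing to an ergodic component, we may take $\nu$ ergodic with $\int\ell\,d\nu\ge\Lambda$.

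From now on $u_0\sim\nu$. Then $(\hat u_t,V_t)$ is stationary and ergodic, and
\begin{align}\label{e:growth}
\lim_{t\to\infty}t^{-1}\log|u_t|\ge\Lambda\qquad\text{almost surely.}
\end{align}

\emph{Step 2: $\nu(c^\top u=0)=0$.} We have
\[
\bar\eta_t=c^\top A^tu_0+\sum_{i<t}\psi_{t-i}\bar\eta_i^+(V_i-1).
\]
Let $\Omega_t$ be the event that $\psi_{t-i}\bar\eta_i^+\ne0$ for some $i<t$. Fix $i$ and truncate the right side after the term with index $i$. The variable $V_i$ has a density and is independent of everything else in this truncated expression. So the expression is almost surely nonzero on $\{\psi_{t-i}\bar\eta_i^+\ne0\}$. Taking the largest such $i$ shows that $\bar\eta_t\ne0$ almost surely on $\Omega_t$.

By \eqref{e:growth} and $|A|<1$, almost surely some $\bar\eta_i$ is positive. Under the first alternative of \eqref{e:nd}, this gives $\Pr(\Omega_t)\to1$. Under the second, for $t\ge q$ the coordinates of $u_t\ne0$ are $(V_{t-j}-1)\bar\eta^+_{t-j}$ with $1\le j\le q$, and so $\Pr(\Omega_t)=1$. In both cases the claim follows from stationarity.

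\emph{Step 3: coupling.} If $f_*$ is the density of $V-1$, then $xf_*(x)$ has bounded variation. Rescaling $V-1$ by $1+x$, with $|x|\le1/2$, therefore changes its law by $O(|x|)$ in total variation. It follows that, for all real $\eta$ and $\eta'\ne0$,
\begin{align}\label{e:tv}
d_{\mathrm{TV}}\big((V-1)\eta^+,\,(V-1)(\eta')^+\big)\le C|\eta-\eta'|/|\eta'|.
\end{align}

Let $\epsilon>0$ and $K\ge1$, and start \eqref{e:chain} from $s_0=Ku_0$. We now denote the multipliers of \eqref{e:hom} by $V_t'$ and keep $V_t$ for \eqref{e:chain}. Call $t$ \emph{bad} if $|\bar\eta_t|\le\epsilon|u_t|$. At bad times take $V_t=V_t'$. At the other times, given the past, draw $(V_t,V_t')$ with the correct marginals so that
\[
(V_t-1)\eta_t^+=K(V_t'-1)\bar\eta_t^+
\]
with maximal probability. If this equality does not hold, we speak of a \emph{failure}. Each of the two processes has its correct law.

Let $\Delta_t=s_t-Ku_t$, so that $|\eta_t-K\bar\eta_t|\le C(1+|\Delta_t|)$. At a time that is neither bad nor a failure, $|\Delta_{t+1}|\le|\Delta_t|+\zeta_t$. At a bad time,
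\[
1+|\Delta_{t+1}|\le C_2(1+V'_t)(1+|\Delta_t|)+\zeta_t,
\]
where $C_2\ge1$ does not depend on $\epsilon$ or $K$. If there has been no failure before time $t$, then
\begin{align}\label{e:Rt}
\frac{1+|\Delta_t|}{|u_t|}\le R_t:=\Big(1+\sum_{i<t}\zeta_i\Big)\cdot\prod_{i<t,\ i\text{ bad}}C_2(1+V_i')\cdot\frac1{|u_t|}.
\end{align}

By Step 2, we can fix $\epsilon$ so that $\nu(|c^\top u|\le\epsilon)\,\E\big(\log[C_2(1+V)]\big)<\Lambda/4$. By the ergodic theorem and \eqref{e:growth}, the three factors of $R_t$ are almost surely bounded by finite random multiples of $\exp(\Lambda t/4)$, $\exp(\Lambda t/4)$ and $\exp(-3\Lambda t/4)$, respectively. The law of each factor, as a process, does not depend on $K$. So there is a constant $L$, independent of $K$, such that
\[
\Pr\big(R_t\le L\exp(-\Lambda t/4)\text{ for all }t\big)\ge3/4.
\]

The variable $R_t$ is known before $(V_t,V_t')$ is drawn. By \eqref{e:tv} and \eqref{e:Rt}, the probability that the first failure occurs at $t$ and $R_t\le L\exp(-\Lambda t/4)$ is at most $CL\exp(-\Lambda t/4)/(\epsilon K)$. For large $K$, these bounds sum to less than $1/4$. With probability at least $1/2$, there is thus no failure and $|\Delta_t|/|u_t|\to0$. On this event $\liminf t^{-1}\log|s_t|\ge\Lambda$, and Lemma 2(iii) applies.\hfill\qed

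\section{Proof of Theorem \ref{t:escape}}\label{a:escape}

\pf Consider the cone $\CC=\{u:c^\top A^ju\le0\text{ for all }j\ge0\}$. On $\CC$ every $F_v$ equals $A$, and $A\CC\subset\CC$. By the assumption on the roots, $\rho^{-j}A^j$ converges to a projection $\Pi$. Also $\rho^{-j}\psi_j\to C_0=-\rho\,\Theta(1/\rho)/\Phi'(1/\rho)$. Since $\Phi'(1/\rho)<0$, the constant $C_0$ has the sign of $\Theta(1/\rho)$.

By induction from the recursion for $Z_n$, the $n$th iterate of $F_0$ satisfies
\[
F_0^n(e)=A^ne-\sum_{j=1}^nZ_jA^{n-j}e.
\]
Take $n$ as in \eqref{e:escape} and put $y=\Pi F_0^n(e)$. Then $Ay=\rho y$ and
\[
c^\top y=C_0\rho^{n+1}\Big(1-\sum_{j=1}^nZ_j\rho^{-j}\Big)<0.
\]
Since the matrices $\rho^{-j}A^j$ are bounded, $y$ is an interior point of $\CC$. Starting from $y$ gives $\Lambda\ge\log\rho$.

As $F_1=A$, the point $F_1^lF_0^n(e)$ is interior to $\CC$ for some $l$. Both $0$ and $1$ are in the support of $V$. By continuity, there are a neighborhood $\mathcal U$ of $e$ and a set of strings of $n+l$ multipliers, of positive probability, each of which sends $\mathcal U$ into $\CC$.

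Fix $\epsilon>0$ and call $u$ \emph{active} if $c^\top u>\epsilon|u|$. For all large $v$, uniformly over active $u$,
\[
\frac{F_v(u)}{(v-1)c^\top u}=e+\frac{Au}{(v-1)c^\top u}\in\mathcal U.
\]
So from any active state, the recursion enters $\CC$ within $n+l+1$ steps with probability at least some $p_\epsilon>0$. It is never active afterwards. By the strong Markov property, the expected total number of active times is at most $(n+l+1)/p_\epsilon$, for every initial state.

Let $\rho'>\rho$, and choose a norm with $|A|\le\rho'$ and $|e|=1$. At inactive states $|F_v(u)|\le(\rho'+\epsilon|v-1|)|u|$. At active states the same bound holds up to a constant factor depending on $\epsilon$. Hence
\[
L_t\le t\,\E\big(\log(\rho'+\epsilon|V-1|)\big)+O(1).
\]
Dividing by $t$ and letting $t\to\infty$, $\epsilon\downarrow0$ and $\rho'\downarrow\rho$, in this order, gives $\Lambda\le\log\rho$.\hfill\qed

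\section{Proof of Theorem \ref{t:und}}\label{a:und}

\pf \emph{Step 1: the models.} Take $\beta,\sigma,\epsilon_0,\Lambda_0$ from Lemma 4 and $\HH$ from Lemma 5. Apply Lemma 6 with $\gamma\le\min(\beta,\epsilon_0)/8$.

The series $w$ has positive coefficients and increases from $0$ to $\infty$ on $[0,1)$. Let $z_0\in(0,1)$ solve $w(z_0^2)=1$. The only zeros of $1-w(z^2)$ in $|z|\le z_0$ are $\pm z_0$, and they are simple. Choose $z_1\in(z_0,1)$ so that there are no further zeros in $|z|\le z_1$. Fix an integer $K>C_1/(1-z_0^2)$. For a small rational $\delta>0$, put
\[
\tilde\pi(z)=w(z^2)+\delta z\big(K+z^2f(z^2)\big),\qquad \pi(z)=\tilde\pi(\sigma z).
\]
All the smallness requirements on $\delta$ below are independent of $k$, because $|f_t|\le C_1$.

Write $1-\pi=\Phi/\Theta$ in lowest terms, with $\Phi(0)=\Theta(0)=1$. These polynomials have rational coefficients, are computable from $k$, and have bounded degrees. Since $\Theta$ divides $D(\sigma^2z^2)$, it has no root in $|z|<1/\sigma$. So the model is invertible. For small $\delta$ we have $|\pi_j|\le\pi_j^0+\epsilon_0\sigma^j$. By \eqref{e:sum}, there is $c_1>0$, independent of $k$, such that $|\pi(z)|<1$ for $|z|\le\exp(c_1)$. So the model is causal.

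\emph{Step 2: the dominant root.} By Rouch\'e's theorem, for small $\delta$ the function $1-\tilde\pi$ has exactly two zeros in $|z|\le z_1$, counted with multiplicity. By the choice of $K$, and for small $\delta$,
\[
\tilde\pi(0)=0,\qquad\tilde\pi(z_0)>1,\qquad\tilde\pi(-z_0)<1,\qquad\tilde\pi(-z_1)>1.
\]
One zero, $z_*$, therefore lies in $(0,z_0)$, and the other lies in $(-z_1,-z_0)$. Put $\rho=\sigma/z_*$. Then $1/\rho$ is a simple root of $\Phi$ of strictly smallest modulus, and $\Theta(1/\rho)>0$. By Step 1, $\log\rho\le-c_1$, and so $\sigma<z_*<z_0$. Also $\rho^{-j}\psi_j$ has a nonzero limit, so \eqref{e:nd} holds.

With $n(z)=\sum_tn_tz^t$ from \eqref{e:rec}, define $\tilde x(z)=1-\delta z^3n(z^2)$ and $x(z)=\tilde x(\sigma z)$. Separating even and odd powers gives the formal identity
\begin{align}\label{e:prod}
\tilde\pi(z)\tilde x(z)=\Big[w(z^2)-\delta^2z^4\big(K+z^2f(z^2)\big)n(z^2)\Big]+\delta Kz+\delta z^3\Big[f(z^2)-w(z^2)n(z^2)\Big].
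\end{align}
By \eqref{e:rec}, the coefficient of $z^{2t+3}$ in \eqref{e:prod} has negative part $\delta n_t$.

\emph{Step 3: the case $k\notin\HH$.} Here $\sum n_t=2$. The coefficient of $z^{2j}$ in \eqref{e:prod} is $w_j+O(\delta^2)>0$ for $j\ge1$, and the odd coefficients are $O(\delta)$. Both estimates are uniform in the index and in $k$. Let $Z$ and $N$ be the coefficientwise positive and negative parts of $\pi x$. Then $N=1-x$, and
\[
(1-\pi)(1-N)=1-N-(Z-N)=1-Z.
\]
So $(Z,N)$ is the factorization \eqref{e:fact}. Moreover,
\[
|Z_j-\pi^0_j|+N_j\le(4\gamma+O(\delta))\sigma^j\le\epsilon_0\sigma^j
\]
for small $\delta$. Lemma 4 gives $\Lambda\ge\Lambda_0$.

\emph{Step 4: the case $k\in\HH$.} Here $\sum n_t=\infty$. Let $(Z,N)$ be the factorization \eqref{e:fact}, and put $y=(1-\pi)x$. For each $t\ge1$, either $x_t=0$ or $y_t=0$. Indeed, if $x_t\ne0$, then $t=2i+3$ with $n_i>0$, and \eqref{e:prod} gives $(\pi x)_t=x_t$. The series $\xi=x/(1-N)=y/(1-Z)$ satisfies
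\[
\xi_0=1,\qquad \xi_t=x_t+(N\xi)_t=y_t+(Z\xi)_t.
\]
By induction, its coefficients are nonnegative.

Suppose that \eqref{e:escape} fails, so that all partial sums of $\sum_jZ_j\rho^{-j}$ are at most one. Then, for every $l$,
\[
S_l:=\sum_{t=0}^ly_t\rho^{-t}=\sum_{t=0}^l\xi_t\rho^{-t}\Big(1-\sum_{j=1}^{l-t}Z_j\rho^{-j}\Big)\ge0.
\]
On the other hand, $\pi(1/\rho)=1$. With $B_i=\sum_{j\ge1}\tilde\pi_{i+j}z_*^j$, this gives
\[
S_l=\sum_{t=0}^lx_t\rho^{-t}\sum_{j>l-t}\pi_j\rho^{-j}
=z_*^l\Big(B_l-\delta\sum_{2i+3\le l}n_iB_{l-2i-3}\Big).
\]
The coefficients $\tilde\pi_j$ lie in $[\beta/2,\beta]$ for even $j\ge2$ and are $O(\delta)$ for odd $j$. Since $\sigma<z_*<z_0$, the $B_i$ are bounded above, and $B_i\ge\beta\sigma^2/2-O(\delta)\ge\beta\sigma^2/4$ for small $\delta$. As $\sum n_i=\infty$, we get $S_l<0$ for large $l$, a contradiction. Thus \eqref{e:escape} holds, and Theorem \ref{t:escape} gives $\Lambda=\log\rho\le-c_1$.

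\emph{Step 5: conclusion.} Statements (a) and (b) follow from Theorem \ref{t:crit}, with $c_0=\min(c_1,\Lambda_0)$. The degree $p$ is bounded and $\Theta$ is a normalized divisor of a fixed polynomial. So only finitely many pairs $(p,\Theta)$ occur. If each of them admitted an algorithm that tells (a) from (b), these finitely many algorithms together would decide $\HH$. Hence some pair admits none.\hfill\qed

\section{Proof of Theorem \ref{t:cll}}\label{a:cll}

\pf Here $V=1$, so $\Lambda$ is the logarithm of the spectral radius of $A$. If the model is causal, Theorem \ref{t:crit}(a) applies. Otherwise, as there are no unit roots, $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$. Let $h$ be a corresponding, possibly complex, left eigenvector. By \eqref{e:noise}, $|r_t|\le\zeta_t$, and so
\[
\sup_t\big|\lambda^{-t}h^\top s_t-h^\top s_0\big|\le C\sum_{i\ge0}|\lambda|^{-i}\zeta_i.
\]
The right side is almost surely finite, and its law does not depend on $s_0$. If $|h^\top s_0|$ is large, $|s_t|$ therefore grows exponentially with positive probability. By Lemma 2(iii), there is no stationary solution.\hfill\qed

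\begin{thebibliography}{99}

\bibitem[Baeumer and Kresin(2026)]{BK} Baeumer, B., Kresin, C., 2026. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

\bibitem[Bayer et al.(2017)]{Bayer} Bayer, F.M., Bayer, D.M., Pumi, G., 2017. Kumaraswamy autoregressive moving average models for double bounded environmental data. Journal of Hydrology 555, 385--396.

\bibitem[Benjamin et al.(2003)]{Benjamin} Benjamin, M.A., Rigby, R.A., Stasinopoulos, D.M., 2003. Generalized autoregressive moving average models. Journal of the American Statistical Association 98, 214--223.

\bibitem[Bougerol and Picard(1992)]{BP} Bougerol, P., Picard, N., 1992. Stationarity of GARCH processes and of some nonnegative time series. Journal of Econometrics 52, 115--127.

\bibitem[Cline and Pu(2004)]{Cline} Cline, D.B.H., Pu, H.H., 2004. Stability and the Lyapounov exponent of threshold AR-ARCH models. Annals of Applied Probability 14, 1920--1949.

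\bibitem[Conway(1972)]{Conway} Conway, J.H., 1972. Unpredictable iterations. In: Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder, 49--52.

\bibitem[Douc et al.(2013)]{Douc} Douc, R., Doukhan, P., Moulines, E., 2013. Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. Stochastic Processes and their Applications 123, 2620--2647.

\bibitem[Franchi and Truquet(2023)]{Franchi} Franchi, G., Truquet, L., 2023. Time series on compact spaces, with an application to dynamic modeling of relative abundance data in Ecology. arXiv:2302.00519.

\bibitem[Furstenberg and Kifer(1983)]{FK} Furstenberg, H., Kifer, Y., 1983. Random matrix products and measures on projective spaces. Israel Journal of Mathematics 46, 12--32.

\bibitem[Gamarnik(2002)]{Gamarnik} Gamarnik, D., 2002. On deciding stability of constrained homogeneous random walks and queueing systems. Mathematics of Operations Research 27, 272--293.

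\bibitem[Gamarnik and Katz(2010)]{GK} Gamarnik, D., Katz, D., 2010. Stability of Skorokhod problem is undecidable. arXiv:1007.1694.

\bibitem[Kumaraswamy(1980)]{Kum} Kumaraswamy, P., 1980. A generalized probability density function for double-bounded random processes. Journal of Hydrology 46, 79--88.

\bibitem[Meyn and Tweedie(2009)]{MT} Meyn, S., Tweedie, R.L., 2009. Markov Chains and Stochastic Stability, 2nd ed. Cambridge University Press.

\bibitem[Minsky(1967)]{Minsky} Minsky, M.L., 1967. Computation: Finite and Infinite Machines. Prentice-Hall.

\bibitem[Mitnik and Baek(2013)]{Mitnik} Mitnik, P.A., Baek, S., 2013. The Kumaraswamy distribution: median-dispersion re-parameterizations for regression modeling and simulation-based estimation. Statistical Papers 54, 177--192.

\bibitem[Nelson(1990)]{Nelson} Nelson, D.B., 1990. Stationarity and persistence in the GARCH(1,1) model. Econometric Theory 6, 318--334.

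\bibitem[Nelson and Cao(1992)]{NC} Nelson, D.B., Cao, C.Q., 1992. Inequality constraints in the univariate GARCH model. Journal of Business \& Economic Statistics 10, 229--235.

\bibitem[Pumi et al.(2019)]{Pumi} Pumi, G., Prass, T.S., Souza, R.R., 2019. A dynamic model for double bounded time series with chaotic driven conditional averages. arXiv:1902.09614.

\bibitem[Rocha and Cribari-Neto(2009)]{Rocha} Rocha, A.V., Cribari-Neto, F., 2009. Beta autoregressive moving average models. Test 18, 529--545.

\bibitem[Saulo et al.(2026)]{Saulo} Saulo, H., Vila, R., Vilca, F., 2026. Quantile autoregressive moving average models for ratio-based bounded time series. arXiv:2605.26052.

\bibitem[Sim et al.(2021)]{Sim} Sim, T., Douc, R., Roueff, F., 2021. General-order observation-driven models: ergodicity and consistency of the maximum likelihood estimator. arXiv:2106.05201.

\bibitem[Tsitsiklis and Blondel(1997)]{TB} Tsitsiklis, J.N., Blondel, V.D., 1997. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. Mathematics of Control, Signals, and Systems 10, 31--40.

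\bibitem[Woodard et al.(2011)]{Woodard} Woodard, D.B., Matteson, D.S., Henderson, S.G., 2011. Stationarity of generalized autoregressive moving average models. Electronic Journal of Statistics 5, 800--828.

\bibitem[Zheng et al.(2015)]{Zheng} Zheng, T., Xiao, H., Chen, R., 2015. Generalized ARMA models with martingale difference errors. Journal of Econometrics 189, 492--506.

\bibitem[Zuniga Lastra and Alencar(2026)]{Zuniga} Zuniga Lastra, K., Alencar, A.P., 2026. Threshold generalized autoregressive moving average models. arXiv:2611.28271.

\end{thebibliography}

\end{document}
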